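# Triggered Input Perturbations for Adaptive Control under Blockwise Heteroscedastic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far square-root regret can be improved when the noise level of a linear-quadratic system fluctuates. The noise is isotropic Gaussian, with a hidden scale that is redrawn every $k$ steps from a law on $(0,1]$ whose second moment is bounded below. The integer $k$ is known. Both dynamics matrices are unknown within a small ball around a stabilizable model with an invertible transition matrix. For every such law we find the minimax regret, up to logarithmic factors and an additive constant. We do so for all adaptive policies, and for those that fix their gains and perturbations before each block of $k$ steps begins. The upper bounds do not require knowledge of the law. The two answers can be very different. If the variance is uniform on $(0,1]$, $k=2$, and the state has at least two coordinates, policies of the second kind incur square-root regret up to logarithms. Perturbations triggered by a small residual achieve polylogarithmic regret.

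## 1 Introduction

Linear systems with quadratic costs are the basic setting for studying the conflict between regulation and identification. Under a fixed feedback gain, the trajectory reveals only the closed-loop matrix, which in general does not determine the optimal gain [9]. An adaptive regulator must therefore depart from its preferred input, and it pays for doing so.

Optimism-based policies achieve a regret of order $n^{1/2}$ over $n$ steps, up to logarithms [2]. Faradonbeh, Tewari and Michailidis [1] obtain this rate, uniformly over time, with a much simpler design. They update a greedy gain at exponentially spaced times, and add a diminishing perturbation that is independent of the noise. For i.i.d. Gaussian noise the rate is optimal [3,4], and it is attained in probability without logarithmic factors [5]. The lower bound extends to i.i.d. noise with finite Fisher information [6]. Faster rates are known under side information about the dynamics, or in degenerate problems [1,4,6,7]. These results suggest that nothing is gained from more elaborate exploration.

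However, the model of [1] also admits *heteroscedastic* noise, which these lower bounds do not cover. A perturbation costs the same whenever it is applied, but it is more informative when the noise is small. If the noise level persists even briefly, a small residual suggests that the next step is a good time to perturb. A perturbation that is independent of the noise cannot use this signal.

This study quantifies the resulting loss when the noise level is hidden and constant on blocks of $k$ steps. We work near a stabilizable model with an invertible transition matrix, and assume that the mean variance is bounded below. For every law of the noise level, we prove lower and upper regret bounds that agree up to logarithmic factors and an additive constant. One pair of bounds concerns all adaptive policies. The other concerns policies that commit to their gains and perturbations one block at a time. The optimal exponent can be any number in $[0,1/2]$ for the first class while it equals $1/2$ for the second. To our knowledge, this is the first polynomial separation between adaptively timed and exogenous perturbations in adaptive linear-quadratic control.

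The closest statistical results concern estimating a common mean from Gaussian samples with unknown variances [10–13]. Our confidence sets adapt the idea behind the balance tests of Compton and Valiant [12]. Noise symmetry is also used for system identification in [16]. In mean estimation the learner does not choose when to pay for information, which is the main issue here. The value of seeking low-noise observations is known for bandits with a known noise function [14]. Fast identification from the boundary of a bounded noise law [17] is a different effect, which is available with exogenous inputs. Our lower bound uses the indistinguishable systems of [3,9], and a Fisher information argument in the spirit of [8].

Section 2 describes the model. Section 3 defines the optimal rates and states the lower bounds. Section 4 presents a regulator that attains them, and Subsection 4.1 computes the exponents for power laws. All proofs are in the appendix.

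We write $A'$ for the transpose and $\|\cdot\|$ for the Euclidean or operator norm. The symbols $\vee$ and $\wedge$ stand for maximum and minimum, and $\mathbf e_j$ is the $j$-th coordinate vector. The set of dyadic scales is $\mathcal S=\{1,1/2,1/4,\dots\}$.

## 2 Problem Formulation

The observed state $x(t)\in\mathbb R^p$ and the input $u(t)\in\mathbb R^r$ satisfy
$$x(t+1)=A_0x(t)+B_0u(t)+w(t+1),\qquad x(0)=0 .$$
The cost at time $t$ is $c_t=x(t)'Qx(t)+u(t)'Ru(t)$, with $Q,R$ known and positive definite. Write $\theta=[A,B]$ and $z(t)=[x(t)',u(t)']'$.

For stabilizable $\theta$, let $K(\theta)$ be the positive definite solution of the algebraic Riccati equation. Put
$$L(\theta)=-(R+B'K(\theta)B)^{-1}B'K(\theta)A,\qquad \widetilde L(\theta)=[I_p,L(\theta)']'.$$
With $D=A+BL$, these matrices satisfy
$$K=Q+L'RL+D'KD,\qquad RL+B'KD=0. \tag{1}$$
The optimal policy $\pi^\star$ applies $u(t)=L(\theta_0)x(t)$. As in [1], the regret compares two policies driven by the same noise:
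$$\mathcal R_n(\pi)=\sum_{t=0}^{n-1}\big[c_t(\pi)-c_t(\pi^\star)\big].$$

**Assumption 1.** The parameter $\theta_0$ belongs to a known, sufficiently small closed ball $\Gamma\subset\mathbb R^{p\times(p+r)}$ of fixed positive radius. Its center $\bar\theta=[\bar A,\bar B]$ is stabilizable, and $\bar A$ is invertible.

Let $\bar K,\bar L,\bar D$ be the matrices in (1) at $\bar\theta$. The matrix $\bar D$ is invertible, because $\bar A=(I+\bar BR^{-1}\bar B'\bar K)\bar D$. The maps $K$ and $L$ are smooth near $\bar\theta$, by the implicit function theorem. "Sufficiently small" means that:

- the radius is at most $1/2$, and $L$ is smooth on $\Gamma$;
- the matrices $\theta_1\widetilde L(\theta_2)$, for $\theta_1,\theta_2\in\Gamma$, have uniformly bounded inverses;
- these matrices contract the norm $(x'\bar Kx)^{1/2}$ by a common factor $\gamma\in(0,1)$.

The ball settles the question of stabilization. It has full dimension, so it provides no structural side information.

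**Assumption 2.** For a known integer $k\ge1$,
$$w(t)=\sigma_b\,g(t),\qquad (b-1)k<t\le bk,\quad b=1,2,\dots$$
The vectors $g(t)$ are i.i.d. $N(0,I_p)$. The unobserved scales $\sigma_b$ are i.i.d. with law $\nu$ on $(0,1]$, and are independent of the vectors $g(t)$. Moreover, $\mathbb E\sigma_b^2\ge\kappa>0$.

*Block* $b$ consists of the $k$ transitions whose noise has scale $\sigma_b$. Its inputs are $u((b-1)k),\dots,u(bk-1)$.

**Remark 1.** This noise is a sub-Gaussian martingale difference sequence with a constant positive definite covariance. Given the scales, it is an independent heteroscedastic Gaussian sequence. Both descriptions fall within the framework of [1].

Let $\mathcal A$ be the class of adaptive policies. These choose $u(t)$ from $x(0),\dots,x(t)$ and from internal randomness that is independent of the noise. A policy is *scheduled* if it has the form
$$u(t)=L_tx(t)+v(t),$$
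where all the pairs $(L_t,v(t))$ of block $b$ are determined by $x(0),\dots,x((b-1)k)$ and the internal randomness. Denote this class by $\mathcal A_0$.

The perturbed greedy regulator of [1] is scheduled when its update times are multiples of $k$. It remains so under any change of its estimator, or of the law of its exogenous perturbations. The two classes differ in that a general policy can react to
$$d=(k-1)p$$
noise coordinates of a block before choosing the last perturbation of that block.

**Problem 1 (Regulation).** For each $\nu$, find the smallest worst-case regret over $\Gamma$, both in $\mathcal A$ and in $\mathcal A_0$.

**Problem 2 (Adaptation).** Attain these rates uniformly over time without knowing $\nu$, and bound the accompanying identification error.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\Gamma,Q,R,k,\kappa$, and not otherwise on $\nu$.

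## 3 General Adaptive Policies

The optimal rates are built from the following quantities.

**Definition 1.** For $\sigma\sim\nu$, $s\in\mathcal S$ and $h\ge0$, let
$$F(s)=\mathbb P(\sigma\le s),\qquad M_h(s)=\mathbb E\Big[\Big(1\wedge\frac s\sigma\Big)^h\Big],\qquad T(s)=\frac{M_{kp}(s)}{F(s)^2},$$
with $T(s)=\infty$ if $F(s)=0$. For real $t\ge1$, let
$$\Lambda_h(t)=\min\big\{s^2M_h(s)T(s):\ s\in\mathcal S,\ T(s)\le t\big\},$$
and put
$$\Phi_h(n)=1\vee\sup_{1\le t\le n}\sqrt{t\,\Lambda_h(t)} .$$

Since $M_h\ge F$, we have $T\ge 1/F$, so the minimum is over a finite set. The scale $s=1$ is always admissible and has value one. Hence $1\le\Phi_d(n)\le\Phi_0(n)\le n^{1/2}$.

The definition has a simple interpretation. Up to constants, $M_h(s)$ is the probability that $h$ given noise coordinates of a block all have size at most $s$. Among $t$ blocks, about $tF(s)$ have scale at most $s$, and about $tM_{kp}(s)$ look as though they do. The first count exceeds the fluctuations of the second once $t\ge T(s)$. From then on, these blocks resolve a shift of size $s\sqrt{T(s)/t}$.

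Suppose the operator applies a perturbation of amplitude $\alpha$ whenever it has seen $h$ small coordinates. It spends energy $tM_h(s)\alpha^2$, and learns $B_0$ with squared error $s^2T(s)/(t\alpha^2)$. The product of the two is $s^2M_h(s)T(s)$, so $\Lambda_h(t)$ is the lowest available price of information. Balancing the energy against $t$ times the squared error gives $\sqrt{t\Lambda_h(t)}$.

The first result shows that no policy does substantially better.

**Theorem 1.** Under Assumptions 1 and 2, for every $n\ge2$,
$$\inf_{\pi\in\mathcal A}\ \sup_{\theta_0\in\Gamma}\mathbb E[\mathcal R_n(\pi)]\ \ge\ \frac{c\,\Phi_d(n)}{\log^4n}-C,$$
$$\inf_{\pi\in\mathcal A_0}\ \sup_{\theta_0\in\Gamma}\mathbb E[\mathcal R_n(\pi)]\ \ge\ \frac{c\,\Phi_0(n)}{\log^4n}-C.$$
The policies may depend on $\nu$ and $n$.

No regularity of $\nu$ is required, and the noise may have infinite Fisher information. The proof first removes the scales that are too rare, or too well masked, to be noticed within the horizon. It then bounds the information carried by the remaining scales, conditionally on whatever the policy has seen of the current block.

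## 4 Triggered Greedy Regulator

Like the regulator of [1], ours holds a greedy gain fixed over epochs of exponentially growing length. It differs in its estimator and in the timing of its perturbations.

Fix a confidence level $\delta\in(0,1)$. Epoch $m=0,1,\dots$ consists of $2N$ blocks, and uses
$$N=2^m,\qquad \ell=\log(8N/\delta),\qquad \mathcal S_N=\{s\in\mathcal S:s\ge N^{-3}\}.$$
Let $\chi_b(\theta,s)$ be the indicator that
$$\|x(t+1)-\theta z(t)\|\le 2s$$
for each of the first $k-1$ transitions of block $b$. This indicator is available before the last input of the block is chosen. Write $z_b=z(bk-1)$ for the last regressor of the block.

We build confidence sets by testing the symmetry of residuals. For $a\in\mathbb R^p$, put $a^+=a+sa/\|a\|$, with $0^+=0$. Define the odd function
$$\psi_{a,s}(y)=\exp\Big(-\frac{\|y-a^+\|^2}{2s^2}\Big)-\exp\Big(-\frac{\|y+a^+\|^2}{2s^2}\Big).$$
Let $\mathcal G$ be an $N^{-5}$-net of the unit ball of $\mathbb R^{p\times(p+r)}$ with $\log|\mathcal G|\le C\ell$. A *test* is an element $(\vartheta,\Delta,s,\lambda)$ of
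$$\mathcal T=(\bar\theta+\mathcal G)\times\mathcal G\times\mathcal S_N\times\mathcal S_N .$$
For a given test, set
$$\xi_b(\theta)=\chi_b(\vartheta,s)\,\psi_{\Delta z_b,s}\big(x(bk)-\theta z_b\big).$$
The *confidence set* of a collection of blocks consists of those $\theta\in\Gamma$ that satisfy, for every test,
$$\sum_b\Big[\lambda\xi_b(\theta)-\tfrac12\lambda^2\xi_b(\theta)^2\Big]\le H,\qquad H=\ell+\log(4|\mathcal T|). \tag{2}$$
This set is compact. When a point of it is needed, we take the lexicographically smallest.

**Algorithm 1: Triggered Greedy Regulator.** Set $\hat\theta_0=\bar\theta$ and $\varepsilon_0=1$. During epoch $m$, apply $u(t)=L(\hat\theta_m)x(t)+v(t)$, with $v(t)=0$ except in step 3.

1. Compute the confidence set $\mathcal C_1$ of the first $N$ blocks. Choose $\check\theta\in\mathcal C_1$, or $\check\theta=\bar\theta$ if that set is empty.
2. Divide the next $N$ blocks into slots of $1+\lceil \ell/\log(1/\gamma)\rceil$ blocks, ignoring any remainder. Assign to the slots, in cyclic order, the labels
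$$(s,i,j)\in\mathcal S_N\times\{0,\dots,m\}\times\{1,\dots,r\}.$$
3. Let $b$ be the first block of a slot with label $(s,i,j)$. If $\chi_b(\check\theta,s)=1$ and this label has produced fewer than $2^i$ perturbations in the epoch, set
$$v(bk-1)=\varepsilon_m\sqrt{N/2^i}\;\mathbf e_j .$$
4. Compute the confidence set $\mathcal C_2$ of these last $N$ blocks, and put $\mathcal C=\mathcal C_1\cap\mathcal C_2$. If $\mathcal C$ is nonempty and $\operatorname{diam}\mathcal C<\varepsilon_m$, choose $\hat\theta_{m+1}\in\mathcal C$ and set $\varepsilon_{m+1}=\operatorname{diam}\mathcal C$. Otherwise, keep the previous estimate and radius.

The *untriggered* version omits the condition $\chi_b(\check\theta,s)=1$ in step 3. It is a scheduled policy.

Each label may spend energy $N\varepsilon_m^2$. This is the order of the loss that the current uncertainty could cause during the epoch. The rule balances regulation against identification without any estimate of $\nu$.

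**Theorem 2.** Suppose that Assumptions 1 and 2 hold. Let $\hat\pi$ be Algorithm 1 and $h=d$, or let $\hat\pi$ be its untriggered version and $h=0$. Denote by $\hat\theta(n)$ the estimate in use at time $n$. With probability at least $1-\delta$,
$$\sup_{n\ge1}\frac{\mathcal R_n(\hat\pi)}{\Phi_h(n)\log^{10}(2n/\delta)}\le C,\qquad 
\sup_{n\ge1}\frac{n\,\|\hat\theta(n)-\theta_0\|^2}{\Phi_h(n)\log^{7}(2n/\delta)}\le C .$$
Further, for $n\ge2$, the choice $\delta=n^{-2}$ gives $\mathbb E[\mathcal R_n(\hat\pi)]\le C\,\Phi_h(n)\log^{10}n$.

Theorems 1 and 2 identify $\Phi_d$ and $\Phi_0$ as the minimax rates in $\mathcal A$ and $\mathcal A_0$, up to logarithmic factors and an additive constant. The powers of the logarithm have not been optimized. The number of tests is polynomial in $N$ but exponential in the dimensions, so we make no claim of computational efficiency.

### 4.1 Power-Law Noise Levels

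The rates become explicit when small scales have polynomial probability.

**Corollary 1.** Under Assumptions 1 and 2, suppose that $\mathbb P(\sigma\le s)/s^\beta$ is bounded away from zero and infinity on $(0,1]$, for some $\beta>0$. Put $\beta^*=\beta\vee(2\beta-kp)$. Up to logarithmic factors and constants depending on $\nu$, we have $\Phi_h(n)=n^{\rho_h}$, where
$$\rho_h=0\vee\left[\frac12\wedge\Big(1-\frac{2+(h\wedge\beta)}{2\beta^*}\Big)\right].$$
The optimal regret exponent is $\rho_d$ in $\mathcal A$, and $\rho_0$ in $\mathcal A_0$.

If the variance $\sigma_b^2$ is uniform on $(0,1]$, then $\beta=2$. Up to logarithmic factors, the minimax regrets are as follows.

| Setting | Scheduled policies | All adaptive policies |
|---|---|---|
| $k=1$ | $n^{1/2}$ | $n^{1/2}$ |
| $k=2,\ p=1$ | $n^{1/2}$ | $n^{1/4}$ |
| $(k-1)p\ge2$ | $n^{1/2}$ | at most polylogarithmic |

In the last case, Algorithm 1 also learns both dynamics matrices at the rate $n^{-1/2}$, up to logarithms. The corresponding rate in [1, Theorem 3] is $n^{-1/4}$. Moreover, polylogarithmic regret is obtained here without the side information required by [1, Theorem 4].

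The separation does not depend on infinite Fisher information. For $\beta>2$, the Fisher information of a noise block is at most $kp\,\mathbb E\sigma^{-2}<\infty$. Scheduled policies then have exponent $1/2$. So do all policies under i.i.d. noise with the same marginal law, which is the case $k=1$. Yet whenever $d\ge\beta$, the optimal exponent is
$$\rho_d=\frac12-\frac1\beta .$$

Corollary 1 also gives the exact range in which a polynomial improvement is possible. For $p\ge2$, we have $\rho_d<1/2$ if and only if $\beta<(k-1)p+2$. For $p=1$, the condition is $\beta<k+1/2$.

## 5 Concluding Remarks

We found the local minimax regret, up to logarithmic factors, under Gaussian noise with a hidden blockwise constant scale. The square-root rate of [1] can be essentially optimal among scheduled policies while a triggered policy has polylogarithmic regret. The improvement uses only logarithmically many gain updates, and no knowledge of the law of the scale.

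The sharp powers of the logarithm remain open, as does a computationally practical estimator. Other natural extensions are Markov noise levels with unknown change times, and covariances that are small only in some directions.

## Appendix A. Proofs

### A.1 Auxiliary Results

Define $\mathcal E_n=\sum_{t<n}\|u(t)-L(\theta_0)x(t)\|^2$. The first lemma is a form of the usual regret decomposition; compare [1, Theorem 1].

**Lemma 1.** For every policy and every $\theta_0\in\Gamma$,
$$c\,\mathbb E\mathcal E_n-C\le\mathbb E\mathcal R_n\le C\,\mathbb E\mathcal E_n+C .$$
With probability at least $1-\delta/2$, we have $\mathcal R_n\le C\mathcal E_n+C\log(2n/\delta)$ for all $n\ge1$.

*Proof.* Write $K,L$ for $K(\theta_0),L(\theta_0)$, and put $\Omega=R+B_0'KB_0$. By (1), for all $x,u$,
$$x'Qx+u'Ru=(u-Lx)'\Omega(u-Lx)+x'Kx-(A_0x+B_0u)'K(A_0x+B_0u). \tag{3}$$
Let $(x^\star,u^\star)$ be the optimal trajectory. Put $y=x-x^\star$ and $\tilde u=u-Lx$. Then $y(t+1)=(A_0+B_0L)y(t)+B_0\tilde u(t)$. Hence $y$ is predictable, and $\sum_{t\le n}\|y(t)\|^2\le C\mathcal E_n$.

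Summing (3) along both trajectories and subtracting gives
$$\mathcal R_n=\Big[\sum_{t<n}\tilde u(t)'\Omega\tilde u(t)-y(n)'Ky(n)\Big]+2\sum_{t=1}^nw(t)'Ky(t)-2y(n)'Kx^\star(n).$$
Apply (3) to the noiseless trajectory $(y,u-u^\star)$. It shows that the bracket equals
$$\sum_{t<n}\big[y'Qy+(u-u^\star)'R(u-u^\star)\big](t).$$
Since $\tilde u=(u-u^\star)-Ly$, the bracket lies between $c\mathcal E_n$ and $C\mathcal E_n$. The last term of $\mathcal R_n$ is at most $(c/2)\mathcal E_n+C\|x^\star(n)\|^2$ in absolute value.

If $\mathbb E\mathcal E_n<\infty$, the middle term has mean zero, and the first claim follows. Otherwise the expected cost is infinite, because $\mathcal E_n\le C\sum_{t<n}c_t$.

For the second claim, the noise is conditionally sub-Gaussian with parameter one. By Ville's inequality, with probability $1-\delta/4$ the middle term is at most $C\mathcal E_n+\log(4/\delta)$ for all $n$. By a union bound, with probability $1-\delta/4$ we have $\|x^\star(n)\|^2\le C\log(2n/\delta)$ for all $n$. ∎

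**Lemma 2.** If $s_0\in\mathcal S$ and $F(s_0)>0$, there is $s\in\mathcal S$ with
$$s_0\le s\le s_0/F(s_0)^2,\qquad T(s)\le6/F(s_0).$$

*Proof.* Let $s$ maximize $F(s)/\sqrt s$ over dyadic $s\ge s_0$. Then $1/\sqrt s\ge F(s_0)/\sqrt{s_0}$, which is the first claim. Summing over dyadic $s_1>s$,
$$M_{kp}(s)\le M_1(s)\le F(s)+\sum_{s_1>s}F(s_1)\frac{2s}{s_1}\le F(s)\Big(1+2\sum_{i\ge1}2^{-i/2}\Big)\le6F(s).$$
The second claim follows from $F(s)\ge F(s_0)$. ∎

**Lemma 3.** Let $\phi_\sigma$ be the $N(0,\sigma^2I_l)$ density, and let $f=\int\phi_\sigma\,\mu(d\sigma)$ for a law $\mu$ on $(0,1]$. For $s\in\mathcal S$, put
$$\mu_s=\mu((s/2,s]),\qquad f_s=\int_{(s/2,s]}\phi_\sigma\,\mu(d\sigma),\qquad \mu_s^*=\max_{s_1\in\mathcal S,\ s_1\ge s}\mu_{s_1}(s/s_1)^l .$$
If $\mu_s>0$, then
$$\int\frac{f_s^2}{f}\le\frac{2^l\mu_s^2}{\mu_s^*},\qquad\int\frac{\|\nabla f_s\|^2}{f}\le\frac{2^{l+2}\,l\,\mu_s^2}{s^2\mu_s^*}.$$

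*Proof.* We first show that $f\ge2^{-l}(\mu_s^*/\mu_s)f_s$. This is clear if the maximum is attained at $s_1=s$. Otherwise it is attained at some $s_1\ge2s$. For $\sigma\in(s_1/2,s_1]$ we have $\phi_\sigma\ge(s/s_1)^l\phi_s$, so $f\ge\mu_s^*\phi_s$. Also $f_s\le2^l\mu_s\phi_s$, which proves the claim.

It remains to use $\int f_s=\mu_s$ and the Cauchy–Schwarz bound
$$\int\frac{\|\nabla f_s\|^2}{f_s}\le\int_{(s/2,s]}\frac l{\sigma^{2}}\,\mu(d\sigma)\le\frac{4l\mu_s}{s^2}.\qquad∎$$

We will also use the following consequence of Assumption 2:
$$\mathbb P(\sigma^2\ge\kappa/2)\ge\kappa/2. \tag{4}$$

### A.2 Proof of Theorem 1

Fix $\pi\in\mathcal A$ and $h=d$, or $\pi\in\mathcal A_0$ and $h=0$. Put
$$X=1+10\sup_{\theta_0\in\Gamma}\mathbb E\mathcal E_n,$$
which we may assume is finite. By Lemma 1 and $\Lambda_h\le1$, it suffices to prove, for all $t$ with $C\le t\le n$, that
$$X^2\ge c\,t\Lambda_h(t)/J^7,\qquad J=\lceil3\log_2t\rceil. \tag{5}$$

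**Step 1: visible scales.** Let $s_0=2^{-J}\le t^{-3}$. If $F(s_0)\ge6/t$, Lemma 2 gives a scale $s\le1/t$ with $T(s)\le t$. Then $t\Lambda_h(t)\le1$, and (5) holds. So assume $F(s_0)<6/t$.

For $s\in\mathcal S$ and $0\le j\le kp$, define
$$\nu_s=\nu((s/2,s]),\qquad a_j(s)=\max_{s_1\in\mathcal S,\ s_1\ge s}\nu_{s_1}(s/s_1)^j .$$
For $s>s_0$ we have $M_j(s)\le F(s)+2^jJa_j(s)$. Both $F(s)$ and $a_j(s)$ are at least $\nu_s$. Hence, when $\nu_s>0$,
$$\frac{M_j(s)}{F(s)}\le C_1J\,\frac{a_j(s)}{\nu_s},\qquad C_1=2^{kp+1}.$$

Call $s$ *visible* if $s>s_0$, $\nu_s>0$ and $C_1Ja_{kp}(s)\le t\nu_s^2$. A visible scale satisfies $T(s)\le t$. Therefore
$$\frac{\nu_s^2}{s^2a_{kp}(s)}\le\frac{CJ}{\Lambda_0(t)},\qquad
\frac{\nu_s^2}{s^2a_d(s)a_{kp}(s)}\le\frac{CJ^2}{\Lambda_d(t)}. \tag{6}$$

If $s$ is visible, then so is any $s_1$ attaining the maximum in $a_j(s)$. Indeed, maximality and $j\le kp$ give $a_{kp}(s_1)=\nu_{s_1}\ge\nu_s$. Consequently,
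$$\frac{a_{kp}(s_1)}{\nu_{s_1}^2}\le\frac1{\nu_s}\le\frac{a_{kp}(s)}{\nu_s^2}.$$
So, for visible $s$, the maximum in $a_j(s)$ may be restricted to visible scales.

**Step 2: removing the other scales.** Let $f$ be the density of a noise block in $\mathbb R^{kp}$. Let $f_-$ be the part of $f$ that comes from outside the intervals $(s/2,s]$ with $s$ visible. Put $\omega=\int f_-$ and $\eta=\int f_-^2/f$.

By Lemma 3, each invisible $s>s_0$ satisfies $\int f_s^2/f\le CJ/t$. The corresponding integral for the part $\sigma\le s_0$ is at most $F(s_0)$. The Cauchy–Schwarz and Minkowski inequalities give
$$\omega^2\le\eta\le CJ^3/t .$$
For large $t$, we thus have $\omega\le\kappa/4$.

Let $\tilde\nu$ be $\nu$ conditioned on the visible intervals. It satisfies (4) with $\kappa/4$ on the right. Its block density is $\tilde f=(f-f_-)/(1-\omega)$, and
$$\int\frac{\tilde f^2}{f}-1=\frac{\eta-\omega^2}{(1-\omega)^2}\le \frac{CJ^3}t .$$
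The left side bounds the Kullback–Leibler divergence of $\tilde f$ from $f$.

Take $N=\lfloor c_0t/J^3\rfloor$, with $c_0\le1/k$ sufficiently small. By Pinsker's inequality, the laws of the first $N$ noise blocks under $\nu$ and $\tilde\nu$ are within $0.05$ in total variation.

**Step 3: the information in a block.** Let $W=(W_1,\dots,W_k)$ have density $\tilde f$. There are at most $J$ visible scales. So Cauchy–Schwarz, Lemma 3 and (6) give
$$\mathbb E\|\nabla\log\tilde f(W)\|^2\le CJ^3/\Lambda_0(t).$$
Also $\nabla\log\tilde f(W)=-W\,\mathbb E[\sigma^{-2}\mid W]$. By Jensen's inequality,
$$\mathbb E\big[\|W\|^2\|\nabla\log\tilde f(W)\|^2\big]\le\mathbb E\|W/\sigma\|^4\le C.$$
Since $\Lambda_0\le1$, we obtain
$$\mathbb E\big[(1+\|W\|^2)\|\nabla\log\tilde f(W)\|^2\big]\le CJ^3/\Lambda_0(t). \tag{7}$$

Next, condition on $W_1,\dots,W_i$, where $0\le i\le k-1$, and put $j=ip\le d$. The rest of the block is a Gaussian scale mixture in dimension $l=kp-j$, with mixing law
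$$\mu(d\sigma)\ \propto\ \sigma^{-j}\exp\Big(-\frac{\|W_1\|^2+\dots+\|W_i\|^2}{2\sigma^2}\Big)\tilde\nu(d\sigma).$$
The exponential factor is nondecreasing in $\sigma$. So, for visible $s\le s_1$,
$$\frac{\mu_{s_1}}{\mu_s}\ge2^{-j}\,\frac{\nu_{s_1}}{\nu_s}\Big(\frac s{s_1}\Big)^j .$$
Using $\mu_{s_1}\le1$ and the last observation of Step 1, we get
$$\frac1{\mu_s}\ge2^{-j}\frac{a_j(s)}{\nu_s}\ge2^{-j}\frac{a_d(s)}{\nu_s},\qquad 
\frac{\mu_s^*}{\mu_s}\ge2^{-j}\frac{a_{kp}(s)}{\nu_s}.$$
Write $\nabla_{i+1}$ for the gradient in $W_{i+1}$. Cauchy–Schwarz, Lemma 3 and (6) now give, for every value of the conditioning variables,
$$\mathbb E\big[\|\nabla_{i+1}\log\tilde f(W)\|^2\mid W_1,\dots,W_i\big]\le CJ^4/\Lambda_d(t). \tag{8}$$
The conditional mean of this gradient is zero.

**Step 4: two systems that must be distinguished.** Fix $U\in\mathbb R^{p\times r}$ with $\|U\|=1$, and let
$$\theta^\tau=\bar\theta+\tau[-U\bar L,\ U].$$
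Differentiate (1) at $\tau=0$, where $\dot D=\bar B\dot L$. The first equation gives $\dot K=\bar D'\dot K\bar D$, so $\dot K=0$. The second gives
$$\dot L=-(R+\bar B'\bar K\bar B)^{-1}U'\bar K\bar D\ne0.$$
Hence there is $\epsilon_0>0$ such that $\theta^\epsilon\in\Gamma$ and $\|L(\theta^\epsilon)-\bar L\|\ge c\epsilon$ for $0\le\epsilon\le\epsilon_0$.

Fix a unit vector. By (4), the first new state of each block has a component of size at least $c$ along this vector, with conditional probability at least $c$ given the past. Apply this to a top right singular vector of $L(\theta^\epsilon)-\bar L$. A Chernoff bound shows that, for large $N$ and under $(\bar\theta,\nu)$,
$$\sum_{i<kN}\|(L(\theta^\epsilon)-\bar L)x(i)\|^2\ge c_2\epsilon^2N \tag{9}$$
with probability at least $0.9$.

Choose $\epsilon^2=5X/(c_2N)$. If $\epsilon>\epsilon_0$, then $X\ge cN$, and (5) holds. So assume $\epsilon\le\epsilon_0$.

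Put $\bar u(i)=u(i)-\bar Lx(i)$. Let $\mathcal B$ be the event that (9) holds and $\sum_{i<kN}\|\bar u(i)\|^2\le X$. By Markov's inequality, $\mathcal B$ has probability at least $0.8$ under $(\bar\theta,\nu)$. On $\mathcal B$, the triangle inequality gives
$$\sum_{i<kN}\|u(i)-L(\theta^\epsilon)x(i)\|^2\ge(\sqrt5-1)^2X>X .$$
So $\mathcal B$ has probability at most $0.1$ under $(\theta^\epsilon,\nu)$.

Now truncate the policy. It follows $\pi$ until the proposed input would take $\sum\|\bar u(i)\|^2$ above $X$. From that input onward, it switches to $u=\bar Lx$. Under the truncated policy, the event that no switch occurs before time $kN$ and (9) holds has the same probability as $\mathcal B$ has under $\pi$.

Let $P_\tau$ be the joint law of the internal randomness and $x(1),\dots,x(kN)$, under the truncated policy and $(\theta^\tau,\tilde\nu)$. By Step 2,
$$\operatorname{TV}(P_0,P_\epsilon)\ge0.6. \tag{10}$$

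**Step 5: the information in the trajectory.** Given the internal randomness, the density of $P_\tau$ is the product over blocks of $\tilde f$, evaluated at the residuals
$$x(i+1)-\bar\theta z(i)-\tau U\bar u(i).$$
It is positive and smooth in $\tau$. Its logarithmic derivative is
$$S_\tau=-\sum_{i<kN}(U\bar u(i))'G(i+1).$$
Here $G(i+1)$ is the gradient in $w(i+1)$ of $\log\tilde f$, evaluated at the noise block containing $w(i+1)$.

The sums over individual blocks are martingale differences. Applying Cauchy–Schwarz within each block gives
$$\mathbb E_\tau S_\tau^2\le k\sum_{i<kN}\mathbb E_\tau\big[\|\bar u(i)\|^2\|G(i+1)\|^2\big]. \tag{11}$$
The truncated policy satisfies $\sum\|\bar u(i)\|^2\le X$ on every trajectory. So (8) bounds (11) by $CXJ^4/\Lambda_d(t)$.

Suppose now that $\pi$ is scheduled. Let $u^\circ(i)$ be the value of $\bar u(i)$ under the untruncated policy, with the same noise. Let $W$ be the noise of the block to which this input belongs. Given the history at the start of that block, $u^\circ(i)=a+\Xi W$ for a fixed vector $a$ and a fixed matrix $\Xi$. With $\varrho=\|a\|^2+\|\Xi\|^2$,
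$$X\wedge\|u^\circ(i)\|^2\le(X\wedge\varrho)(1+\|W\|^2).$$

In the other direction, one of the two numbers $\|a\pm\Xi W\|^2$ is at least $\|a\|^2+\|\Xi W\|^2$. The law of $W$ is symmetric, and $\|\Xi W\|\ge c\|\Xi\|$ with probability at least $c$. Hence the conditional mean of $X\wedge\|u^\circ(i)\|^2$ is at least $c(X\wedge\varrho)$.

Let $I_i$ indicate that no switch occurred before the block of input $i$. Then $\|\bar u(i)\|^2\le I_i\,(X\wedge\|u^\circ(i)\|^2)$. Together with (7), the last two paragraphs bound (11) by
$$\frac{CJ^3}{\Lambda_0(t)}\ \mathbb E_\tau\sum_{i<kN}I_i\,\big(X\wedge\|u^\circ(i)\|^2\big)\le\frac{CJ^3}{\Lambda_0(t)}\,(k+1)X .$$
The last inequality holds because the blocks before the switch contribute at most $X$, and the block of the switch contributes at most $kX$.

In both cases, $\mathbb E_\tau S_\tau^2\le CXJ^4/\Lambda_h(t)$. By (10),
$$0.6\le\frac12\int_0^\epsilon\mathbb E_\tau|S_\tau|\,d\tau\le C\Big(\frac{X^2J^4}{N\Lambda_h(t)}\Big)^{1/2}.$$
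Since $N\ge ct/J^3$, this proves (5). ∎

### A.3 Proof of Theorem 2

The main task is to prove that, with probability at least $1-\delta/2$, every epoch satisfies
$$\|\hat\theta_{m+1}-\theta_0\|\le\varepsilon_{m+1},\qquad N\varepsilon_{m+1}^2\le C\ell^7\Phi_h(N). \tag{12}$$

**Step 1: choosing a scale.** Call an epoch *long* if $N\ge C_*\ell^7$, where $C_*$ is a large constant. The constants in Steps 2–4 do not depend on $C_*$ once it is large enough. For an epoch that is not long, the second inequality of (12) follows from $\varepsilon_{m+1}\le1$.

For a long epoch, put $t=N/(C_*\ell^7)\ge1$. There is $s_*\in\mathcal S_N$ with
$$T(s_*)\le6t,\qquad s_*^2M_h(s_*)T(s_*)\le\Lambda_h(t)+6/N. \tag{13}$$
Indeed, take the minimizer in $\Lambda_h(t)$ if it belongs to $\mathcal S_N$. Otherwise $F(N^{-3})\ge1/t$. Lemma 2 then gives $s_*\in[N^{-3},N^{-1}]$ with $T(s_*)\le6t$, which implies (13).

Below, $s$ denotes either $s_*$ or $1$. For both choices,
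$$NF(s)\ge\frac N{T(s)}\ge\frac{C_*\ell^7}6,\qquad 
\eta_s:=\Big(\frac{\ell\,T(s)}N\Big)^{1/2}\le\frac{\sqrt{6/C_*}}{\ell^{3}}. \tag{14}$$

Call a block *quiet* if $\sigma_b\le s$ and its first $k-1$ noise vectors have norm at most $s$. Call it a *candidate* if those vectors have norm at most $3s$, whatever its scale. A block is quiet with probability at least $cF(s)$. Given $\sigma_b$, it is a candidate with probability at most $C(1\wedge s/\sigma_b)^d$.

**Step 2: a high-probability event.** Let $\mathbb E_b$ denote expectation given all the scales and all the noise before time $bk$. Both $\chi_b$ and $z_b$ are measurable under this conditioning.

For every test, $\xi_b(\theta_0)$ is conditionally symmetric. The inequality $\cosh y\le\exp(y^2/2)$ gives, as in [15],
$$\mathbb E_b\exp\big(\lambda\xi_b(\theta_0)-\tfrac12\lambda^2\xi_b(\theta_0)^2\big)\le1.$$
Thus $\theta_0$ fails a given test on a given half of the epoch with probability at most $\exp(-H)$.

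For each test, also define $\zeta_b=\chi_b(\vartheta,s)\,\psi_{\Delta z_b,s}(w(bk)+\Delta z_b)$. For $|y|\le1$ we have $\exp(-y+y^2/2)\le1-y+3y^2$. The resulting supermartingale shows that, except with probability $\exp(-H)$, the sums over a given half satisfy
$$\sum_b\big[\lambda\zeta_b-\tfrac12\lambda^2\zeta_b^2\big]\ge\lambda\sum_b\mathbb E_b\zeta_b-3\lambda^2\sum_b\mathbb E_b\zeta_b^2-H. \tag{15}$$
By the choice of $H$, with probability at least $1-\exp(-\ell)$, we have $\theta_0\in\mathcal C_1\cap\mathcal C_2$, and (15) holds for all tests and both halves.

Except with a further probability $\exp(-\ell)$, the following statements hold. The first concerns every epoch. The others concern long epochs and both choices of $s$.

- **(a)** Every noise vector of the epoch has norm at most $C\sqrt\ell$.
- **(b)** The epoch has at most $C_2NM_d(s)$ candidates. The sum of $(1\wedge s/\sigma_b)^p$ over them is at most $CNM_{kp}(s)$.
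- **(c)** For every label, at least $cNF(s)/\ell^3$ of its slots begin with a quiet block.
- **(d)** For each $a$ in a fixed $N^{-1}$-net of the unit sphere, of size at most $(3N)^p$, at least $cNF(s)$ quiet blocks of the first half satisfy $|a'x(bk-1)|\ge c$.

Statement (a) is a Gaussian tail bound. Statements (b) and (c) follow from (14) and Chernoff bounds for independent variables in $[0,1]$. For (c), note that there are at most $C\ell^2$ labels, so each receives at least $cN/\ell^3$ slots.

For (d), group the blocks of the first half into disjoint pairs $(b-1,b)$. Put $D=\theta_0\widetilde L(\hat\theta_m)$. The vector $g((b-1)k)$ enters $x(bk-1)$ with coefficient $\sigma_{b-1}D^{k-1}$, and it is independent of the event that $b$ is quiet. Since $D^{-1}$ is bounded, (4) and Gaussian anti-concentration give
$$\mathbb P\big(b\text{ is quiet},\ |a'x(bk-1)|\ge c\ \big|\ \text{history before the pair}\big)\ge cF(s).$$
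A Chernoff bound and a union bound over the net prove (d).

The failure probabilities sum to at most $\sum_m2\delta/(8\cdot2^m)=\delta/2$. From now on, assume that all these events hold in every epoch. The first inequality of (12) then follows by induction.

We record two bounds on the state. The common contraction gives
$$\|x(i)\|\le C\sum_{j\le i}\gamma^{i-j}\big(\|w(j)\|+\|v(j-1)\|\big). \tag{16}$$
Perturbations have norm at most $\sqrt N$. So $\|z(i)\|\le N$ throughout a long epoch.

Moreover, each perturbation is followed by a rest period over which the contraction factor is at most $1/N$, with the $N$ of its own epoch. After that period, its term in (16) is at most $C\gamma^{(i-j)/2}$. Hence
$$\|x(i)\|\le C\sqrt\ell \tag{17}$$
at all input times of the first half, and at all input times of the first block of each slot. In particular, (d) extends to every unit vector, with a smaller constant.

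**Step 3: what the tests certify.** Consider one half of a long epoch, and any $\theta$ in its confidence set. We claim that, summing over that half,
$$\sum_{b\ \mathrm{quiet}}\Big(1\wedge\frac{\|(\theta-\theta_0)z_b\|}s\Big)\le CNF(s)\,\eta_s. \tag{18}$$

Choose grid points $\vartheta$ and $\Delta$ within $N^{-5}$ of $\theta_0$ and $\theta_0-\theta$, respectively. Since $\|z(i)\|\le N$ and $s\ge N^{-3}$, every quiet block has $\chi_b(\vartheta,s)=1$. Likewise, every block with $\chi_b(\vartheta,s)=1$ is a candidate.

The function $\psi_{a,s}$ is $(2/s)$-Lipschitz, so $|\xi_b(\theta)-\zeta_b|\le2/N$. Combining (2) and (15) gives, for every $\lambda\in\mathcal S_N$,
$$\lambda\sum_b\mathbb E_b\zeta_b\le3\lambda^2\sum_b\mathbb E_b\zeta_b^2+2H+4. \tag{19}$$

Let $w\sim N(0,\sigma^2I_p)$ and $V=s^2+\sigma^2$. A Gaussian integral gives
$$\mathbb E\,\psi_{a,s}(w+a)=\Big(\frac{s^2}V\Big)^{p/2}\left[\exp\Big(-\frac{s^2}{2V}\Big)-\exp\Big(-\frac{(s+2\|a\|)^2}{2V}\Big)\right].$$
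This is always nonnegative. When $\sigma\le s$, it is at least $c(1\wedge\|a\|/s)$.

Further, $\psi_{a,s}^2$ is at most the sum of its two Gaussian kernels. Hence
$$\mathbb E\,\psi_{a,s}(w+a)^2\le2(1\wedge s/\sigma)^p.$$

By (b), (19) and $H\le C\ell$,
$$\sum_{b\ \mathrm{quiet}}\Big(1\wedge\frac{\|\Delta z_b\|}s\Big)\le C\lambda NM_{kp}(s)+\frac{C\ell}\lambda .$$
By (14), we may take $\lambda\in\mathcal S_N$ within a factor two of $\sqrt{\ell/(NM_{kp}(s))}$. The right side is then at most
$$C\sqrt{\ell NM_{kp}(s)}=CNF(s)\eta_s.$$
Replacing $\Delta$ by $\theta_0-\theta$ changes the left side by at most one. This proves (18).

**Step 4: identification.** Let $\theta\in\mathcal C_1$, and write $E_\theta=(\theta-\theta_0)\widetilde L(\hat\theta_m)$. In the first half, $(\theta-\theta_0)z_b=E_\theta\,x(bk-1)$. Apply (d) to a top right singular vector of $E_\theta$. Then (18) gives $1\wedge(c\|E_\theta\|/s)\le C\eta_s$. For large $C_*$ the right side is less than one, so
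$$\|E_\theta\|\le Cs\,\eta_s. \tag{20}$$
The choice $s=1$ yields $\|E_\theta\|^2\le C\ell/N$.

Now take $s=s_*$. By (14), (17) and (20), the residuals used by the trigger differ from the true noise vectors by at most $s$. So, at this scale, every quiet block that begins a slot activates the trigger, and only candidates do.

Let $i$ be the least nonnegative integer with $2^i\ge N\wedge C_2NM_h(s)$, where we take $C_2\ge1$. The cap of a label $(s,i,j)$ never prevents a perturbation. This follows from (b) for the triggered version, and from $2^i=N$ for the untriggered one. Thus every quiet block that begins a slot with this label receives a perturbation $\alpha\mathbf e_j$, where
$$\alpha^2=\frac{N\varepsilon_m^2}{2^i}\ge\frac{c\,\varepsilon_m^2}{M_h(s)} .$$

Let $\theta=[A,B]\in\mathcal C_1\cap\mathcal C_2$. By (c) and (18), one of these blocks satisfies
$$1\wedge\frac{\|(\theta-\theta_0)z_b\|}s\le C\ell^3\eta_s<1 .$$
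For that block, $(\theta-\theta_0)z_b=E_\theta\,x(bk-1)+\alpha(B-B_0)\mathbf e_j$. By (17) and (20),
$$\alpha\|(B-B_0)\mathbf e_j\|\le C\ell^3s\,\eta_s,\qquad j=1,\dots,r .$$

If $\varepsilon_m=0$, then (12) is immediate. Otherwise, use the identity $A-A_0=E_\theta-(B-B_0)L(\hat\theta_m)$ to obtain
$$(\operatorname{diam}\mathcal C)^2\le\frac{C\ell^7s^2M_h(s)T(s)}{N\varepsilon_m^2}+\frac{C\ell}N. \tag{21}$$

**Step 5: the energy rule.** Put $Y=N\varepsilon_{m+1}^2$. Since $\varepsilon_{m+1}=\varepsilon_m\wedge\operatorname{diam}\mathcal C$, inequalities (21) and (13) give
$$Y^2\le C\ell^7\big(N\Lambda_h(t)+6\big)+C\ell Y\le C\ell^{14}\Phi_h(N)^2+C\ell Y .$$
This proves (12).

**Step 6: the regret.** The perturbation energy in epoch $m$ is at most $C\ell^2N\varepsilon_m^2$. By the contraction and (17), the sum of $\|x(i)\|^2$ over the epoch is at most $C\ell^2N$. Also $\|L(\hat\theta_m)-L(\theta_0)\|\le C\varepsilon_m$.

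Apply (12) to the preceding epoch. The contribution of epoch $m$ to $\mathcal E_n$ is then at most
$$C\ell^2N\varepsilon_m^2\le C\ell^9\Phi_h(N).$$
For $m=0$ this bound holds directly.

At most $C\log(2n)$ epochs begin by time $n$. Each has $N\le n$ and $\ell\le C\log(2n/\delta)$. Therefore
$$\mathcal E_n\le C\,\Phi_h(n)\log^{10}(2n/\delta),$$
and Lemma 1 gives the regret bound. The epoch containing time $n$ has $N\ge n/(4k)$, so (12) also gives the identification bound.

Finally, let $\delta=n^{-2}$. On every trajectory, $\sum_{i<n}\|v(i)\|^2\le Cn\log^2n$. So (16) gives $(\mathbb E\mathcal E_n^2)^{1/2}\le Cn\log^2n$. By Cauchy–Schwarz, the failure event contributes at most $C\log^2n$ to $\mathbb E\mathcal E_n$. Lemma 1 completes the proof. ∎

### A.4 Proof of Corollary 1

Sum over the dyadic intervals of $\sigma$. This shows that $M_h(s)$ lies between constant multiples of $s^{h\wedge\beta}$ and $s^{h\wedge\beta}\log(2/s)$.

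Any scale with $T(s)\le t$ has $F(s)\ge1/t$, so $\log(2/s)=O(\log 2t)$. Up to logarithmic factors, we therefore have
$$T(s)=s^{-\beta^*},\qquad s^2M_h(s)T(s)=s^{\,2+(h\wedge\beta)-\beta^*}.$$

If the last exponent is nonpositive, then $\Lambda_h(t)$ is of constant order. Otherwise, its order is attained at $s\approx t^{-1/\beta^*}$, and
$$t\Lambda_h(t)=t^{\,2-(2+(h\wedge\beta))/\beta^*}$$
up to logarithmic factors. Taking square roots and the supremum over $t\le n$ gives $\rho_h$. The statement about the regret follows from Theorems 1 and 2. ∎
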